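# Network RNA Velocities with $2^{n-2}$ Stable Equilibria: Weak Activation Against Strong Repression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network RNA velocity model of Hou, Raginsky, Pandey and Milenkovic, a spectral condition on the activation weights guarantees an equilibrium. Their global stability theorem, however, applies only to networks without activation. We determine how badly uniqueness can fail once activation is allowed. For every $n\ge3$ and all prescribed positive rates, we construct an $n$-gene network with $2^{n-2}$ exponentially stable equilibria. Only one gene has activators, the activation weights are arbitrarily small, and the spectral radius in question is zero. The repression weights are very large. The count $2^{n-2}$ is the exact maximum among networks in which one gene lies on every feedback loop. It is within a factor of two of the maximum among all networks that satisfy the spectral condition. A single activating edge already permits $2^{n-3}+1$ stable equilibria. For $n_c$ identical, weakly coupled cells we obtain $2^{(n-2)n_c}$ stable equilibria, against an upper bound of $2^{nn_c-1}$ under the spectral condition.

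## 1 Introduction and Problem Formulation

RNA velocity methods infer the direction in which a cell is changing from its unspliced and spliced RNA counts [1, 2]. Hou, Raginsky, Pandey and Milenkovic [3] coupled the underlying kinetics to a gene regulatory network (GRN). For $n$ genes, the unspliced and spliced concentrations $u,s\in\mathbb R^n_+$ obey

$$
\dot u=\alpha R(s)-\beta u,\qquad \dot s=\beta u-\gamma s,\qquad R_g(s)=\frac{\kappa+[W^+s]_g}{\kappa+[W^-s]_g}. \tag{1}
$$

The diagonal matrices $\alpha,\beta,\gamma$ contain the transcription, splicing and degradation rates $\alpha^g,\beta^g,\gamma^g$. Throughout, these rates and $\kappa$ are positive. The nonnegative matrices $W^+$ and $W^-$ describe activation and repression, and $W^+_{gq}W^-_{gq}=0$ for all $g,q$.

In the spatial version, $n_c$ cells exchange spliced RNA. We consider identical cells, for which

$$
\dot u_i=\alpha R(s_i)-\beta u_i,\qquad \dot s_i=\beta u_i-\gamma s_i+c\sum_{j=1}^{n_c}A_{ij}(s_j-s_i). \tag{2}
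$$

Here $c\ge0$, and $A$ is symmetric and nonnegative with graph Laplacian $L$.

Two results of [3] frame our question. By [3, Theorem 2.1], system (1) has an equilibrium if it satisfies the *spectral condition*

$$
\rho(\Lambda)<1,\qquad \Lambda:=\kappa^{-1}\gamma^{-1}\alpha W^+ .
$$

By [3, Theorem 2.2], the equilibrium is unique and globally asymptotically stable under certain rate inequalities, provided that

$$
\min_g[W^-s]_g\ge\delta\|s\|_1\quad\text{for some }\delta>0\text{ and all }s\ge0. \tag{3}
$$

Testing (3) on coordinate vectors shows that every entry of $W^-$ is positive, which forces $W^+=0$. One might hope to extend the theorem to networks with sufficiently weak or sufficiently sparse activation. Failing that, one might hope that such networks have few stable equilibria. Since stable equilibria represent cell types, their number also measures how much differentiation the model can describe.

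We show that both hopes fail. Arbitrarily weak activation of one gene permits half as many stable equilibria as the general algebraic upper bound allows.

Most known constructions of multistable GRNs use more nonlinearity than (1) provides. The classical toggle switch needs cooperative repression [4], and the MultiFate circuits use dimerization [5]. Any prescribed number of stable states can be obtained from products of Hill functions [6], or by choosing the response function to suit the desired count [7]. In (1), by contrast, each response is a ratio of affine functions.

The closest work on noncooperative regulation concerns bistability and global stability. Siegal-Gaskins et al. [8] found bistable two-gene circuits based on competitive promoter binding. Sontag proved that a two-gene competitive system has at most three positive equilibria [9], and gave global stability criteria for Michaelis–Menten networks [10]. We know of no earlier count of the stable equilibria of (1). Disjoint copies of a fixed bistable circuit on $r$ genes give only $2^{\lfloor n/r\rfloor}$ stable states. In our construction, every additional gene doubles the count.

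The construction borrows two ideas. The first is to create exponentially many oscillations by repeated folding, as in depth separations for neural networks [11]. Our fold, $S\mapsto S+a/S$, also underlies Wachspress's optimal parameters for alternating-direction iteration [12]. The second is to cancel a product term between two equations, as in antithetic integral feedback [13]. The new point is that one repressed gene performs one fold, and that the feedback loop can be closed stably for any rates without wasting a gene.

Section 2 gives upper bounds and the construction for one cell. Section 3 treats coupled cells, and Section 4 works out a three-gene example. Proofs are collected in the Supplementary Information (SI).

## 2 Multistability of GRN-Driven RNA Velocity Models

All equilibria are understood to lie in the nonnegative orthant. A *sink* is an equilibrium whose Jacobian has all its eigenvalues in the open left half-plane. Sinks are locally exponentially stable and persist under small changes of the parameters.

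### 2.1 Networks Without Activation

We first record that the rate inequalities in [3, Theorem 2.2] are unnecessary. The argument is a standard use of sublinearity (compare [10, 14]), and we include it to mark where uniqueness ends.

**Lemma 1.** *If $W^+=0$, then (1) has exactly one equilibrium. It is a sink and attracts every nonnegative solution.*

### 2.2 Upper Bounds

The *regulatory graph* has an edge $q\to g$ whenever $W^+_{gq}+W^-_{gq}>0$. A gene is a *hub* if it lies on every directed cycle of this graph, with self-loops counted as cycles.

**Theorem 1.** *Let $n\ge2$, and suppose that the network has a hub. Then (1) has at most $2^{n-1}$ equilibria and at most $2^{n-2}$ sinks.*

Theorem 1 does not need the spectral condition. For arbitrary graphs, Bézout's theorem and a standard degree argument give the following bound.

**Lemma 2.** *Suppose that $\rho(\Lambda)<1$. Then (2) has at most $2^{nn_c-1}$ sinks, for every $A$ and $c$. In particular, (1) has at most $2^{n-1}$ sinks.*

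### 2.3 Attaining the Bound

Our main result shows that Theorem 1 is exact, whatever the rates are.

**Theorem 2.** *Let $n\ge3$ and $\varepsilon>0$, and fix any positive $\alpha,\beta,\gamma,\kappa$.*

*(a) There are weights $W^\pm$ for which (1) has exactly $2^{n-1}-1$ equilibria, exactly $2^{n-2}$ of which are sinks. Gene 1 is a hub and is the only gene with activators. All entries of $W^+$ are at most $\varepsilon$, and $\Lambda^2=0$.*

*(b) There are weights $W^\pm$ for which (1) has at least $2^{n-3}+1$ sinks, while $W^+$ has just one nonzero entry, $W^+_{1n}\le\varepsilon$. Moreover, every entry of $W^-$ other than $W^-_{1n}$ can be taken positive.*

In part (b), the sign pattern forced by (3) is violated in a single entry. Hence no bound on the size or sparsity of $W^+$ that allows a nonzero entry there, and is independent of $W^-$, can guarantee uniqueness. Combining part (a) with the upper bounds gives the following.

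**Corollary 1.** *Fix $n\ge3$ and any positive $\alpha,\beta,\gamma,\kappa$. The maximum number of sinks of (1) over networks with a hub is exactly $2^{n-2}$. The maximum over all networks with $\rho(\Lambda)<1$ lies between $2^{n-2}$ and $2^{n-1}$.*

We now describe the network. After rescaling each concentration, its equilibrium equations are $x=\Phi(x)$, where

$$
\Phi_1=\frac{1-\eta m+\eta\sum_{k\in\mathcal K}x_k}{\eta+x_2},\qquad
\Phi_2=\frac1{\eta+x_1},\qquad
\Phi_k=\frac{a_k}{1+x_1+\dots+x_{k-1}}\quad(k\ge3). \tag{4}
$$

We take $\mathcal K=\{3,\dots,n\}$ for part (a) and $\mathcal K=\{n\}$ for part (b). The constants are

$$
H=\tfrac34\,16^{2^{n-2}},\qquad m_k=4H\cdot16^{-2^{n-k}},\qquad a_k=m_{k-1}H,\qquad m=m_n=H/4, \tag{5}
$$

and $\eta\in(0,1/m)$ is small.

At $\eta=0$, genes 1 and 2 repress each other neutrally, and there is a curve of equilibria with $x_1x_2=1$. Along this curve, the total $S_k=1+x_1+\dots+x_k$ satisfies

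$$
S_k=S_{k-1}+a_k/S_{k-1}.
$$

This map is two-to-one on the relevant range, so each gene doubles the number of oscillations of the total. For small $\eta>0$, the activating edges turn these oscillations into a slow drift along the curve, with alternating stable and unstable rest points.

The price is the size of the repression weights. They are at least doubly exponential in $n$, and some diverge as $\varepsilon\to0$. Bounded weights still give nearly the same exponential rate. With unit rates, take $\lfloor n/r\rfloor$ disjoint copies of the $r$-gene network and leave the remaining genes unregulated. This gives $2^{(r-2)\lfloor n/r\rfloor}$ sinks, with weights that depend only on $r$.

## 3 Multistability of Spatially-Coupled Models

The sinks constructed above cannot be removed by strong coupling or by a well-connected cellular network. Weak coupling multiplies their number.

**Theorem 3.** *The weights in Theorem 2(a) can be chosen so that the following hold for every $n_c$ and every symmetric nonnegative $A$.*

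*(a) For every $c\ge0$, each of the $2^{n-2}$ sinks of (1), repeated in all cells, is a sink of (2).*

*(b) For all sufficiently small $c\ge0$, system (2) has at least $2^{(n-2)n_c}$ sinks and satisfies the hypothesis of the existence result [3, Theorem 3.1].*

By Lemma 2, the exponent in part (b) is optimal up to a factor $1-2/n$. Thus a weakly coupled population satisfying the spectral condition can store between $n-2$ and $n$ bits per cell in its choice of sink.

## 4 A Three-Gene Example

For $n=3$ the two parts of Theorem 2 use the same network, with $m=48$ and $a_3=576$. Take $\eta=10^{-3}$, and set all rates and $\kappa$ equal to 1. The nonzero weights are

$$
W^+_{13}=\tfrac{72}{119},\quad W^-_{12}=10^6,\quad W^-_{21}=952000,\quad W^-_{31}=952,\quad W^-_{32}=1000.
$$

The rescaled variables are $x=(952s^1,\,1000s^2,\,576s^3)$. Put $S=1+x_1+x_2$. Equilibria correspond to the zeros of

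$$
x_1+48-x_2-576/S,\qquad\text{where } x_2=1/(\eta+x_1).
$$

At $x_1=0,\ 0.049,\ 0.999,\ 24$ this function has signs $-,+,-,+$. The proof of Theorem 1 allows at most four positive zeros counted with multiplicity, and the function is positive for large $x_1$. So there are exactly three zeros, all simple. They lie near $x_1=0.034,\ 0.054$ and $9.0$.

With $p=(1+\lambda)^2$, the characteristic polynomial at an equilibrium is $p^3-Xp-Y$, where

$$
X=\frac{x_1x_2^2-\eta x_3/S}{\eta+x_2},\qquad Y=\frac{\eta x_2^2x_3}{S(\eta+x_2)}>0 .
$$

At each zero we have $x_2<72$, so $x_1x_2=1-\eta x_2>0.9$. Since $x_2\ge1/S$, it follows that $x_1x_2^2>0.9/S>\eta x_3/S$, and hence $X>0$.

At the two outer zeros, identities (8) and (9) of the SI give $1-X-Y>0$. Every root then has $|p|<1$, so $\operatorname{Re}\lambda<0$. The network is bistable, although it has one activating edge and $\rho(\Lambda)=0$.

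## 5 Conclusion

Without activation, the network RNA velocity model is globally stable for all rates. With arbitrarily weak activation of one gene and sufficiently strong repression, it can have $2^{n-2}$ sinks. This is the exact maximum for networks with a hub. We have not closed the factor of two for general networks under the spectral condition. We also do not know whether order $2^n$ sinks can be obtained with weights of polynomial bit length.

## References

[1] G. La Manno et al. RNA velocity of single cells. *Nature* 560 (2018), 494–498.

[2] V. Bergen, M. Lange, S. Peidli, F. A. Wolf, F. J. Theis. Generalizing RNA velocity to transient cell states through dynamical modeling. *Nature Biotechnology* 38 (2020), 1408–1414.

[3] B. Hou, M. Raginsky, A. Pandey, O. Milenkovic. Spatially-coupled network RNA velocities: a control-theoretic perspective. arXiv:2601.01018 (2026).

[4] T. S. Gardner, C. R. Cantor, J. J. Collins. Construction of a genetic toggle switch in *Escherichia coli*. *Nature* 403 (2000), 339–342.

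[5] R. Zhu, J. M. del Rio-Salgado, J. Garcia-Ojalvo, M. B. Elowitz. Synthetic multistability in mammalian cells. *Science* 375 (2022), eabg9765.

[6] A. Veliz-Cuba, Z. Wang. A modular approach to achieve multistationarity using AND-gates. arXiv:2604.07124 (2026).

[7] F. Avram. Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations. arXiv:2611.41786 (2026).

[8] D. Siegal-Gaskins, M. K. Mejia-Guerra, G. D. Smith, E. Grotewold. Emergence of switch-like behavior in a large family of simple biochemical networks. arXiv:1104.2845 (2011).

[9] E. D. Sontag. A note on bistability of a two-gene competitive system. arXiv:2609.27270 (2026).

[10] E. D. Sontag. Global stability of Michaelis-Menten networks. arXiv:2610.24351 (2026).

[11] M. Telgarsky. Benefits of depth in neural networks. *COLT* (2016).

[12] E. L. Wachspress. Optimum alternating-direction-implicit iteration parameters for a model problem. *J. Soc. Indust. Appl. Math.* 10 (1962), 339–350.

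[13] C. Briat, A. Gupta, M. Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. *Cell Systems* 2 (2016), 15–26.

[14] A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* 14 (1963), 438–443.

---

# Supplementary Information

## A Normal form and linearization

Put $F=\gamma^{-1}\alpha R$ and $y=\gamma^{-1}\beta u$. System (1) becomes

$$
\dot y=\beta(F(s)-y),\qquad \dot s=\gamma(y-s). \tag{6}
$$

Its equilibria correspond to the fixed points of $F$, and all of them are strictly positive. At a fixed point, and for $\mu\ge0$, define

$$
J_\mu=\begin{bmatrix}-\beta&\beta\,DF\\ \gamma&-\gamma-\mu I\end{bmatrix}.
$$

The Jacobian of (6) is $J_0$. A Schur complement gives $\det(\lambda I-J_\mu)=\det(\beta\gamma)\,\chi(\lambda,\mu)$, where

$$
\chi(\lambda,\mu)=\det\big(\operatorname{diag}(p_g)-DF\big),\qquad
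p_g=\Big(1+\frac\lambda{\beta^g}\Big)\Big(1+\frac{\lambda+\mu}{\gamma^g}\Big). \tag{7}
$$

For $\operatorname{Re}\lambda\ge0$ and $\mu\ge0$ we have $|p_g|\ge1$, with equality only at $\lambda=\mu=0$. Also $\chi(0,0)>0$ at every sink, because $\chi(\cdot,0)$ has a positive leading coefficient and no root in $[0,\infty)$.

**Reduction at a hub.** If there is a hub, label it 1 and order the other genes so that each $g\ge2$ is regulated only by genes $q<g$. Define rational functions of $z$ by

$$
\xi_1=z,\qquad \xi_g=F_g(\xi_1,\dots,\xi_{g-1})\quad(g\ge2),\qquad h(z)=z-F_1(\xi(z)).
$$

Equilibria correspond bijectively to positive zeros of $h$. The block of $I-DF$ indexed by $2,\dots,n$ is unit lower triangular. By the chain rule, its Schur complement is $h'(z)$. Hence, at an equilibrium,

$$
\chi(0,0)=\det(I-DF)=h'(z). \tag{8}
$$

**Realization.** Consider a map of the form

$$
\Phi_g(x)=\frac{b_g+\sum_qw^+_{gq}x_q}{d_g+\sum_qw^-_{gq}x_q},\qquad b_g,d_g>0,\quad w^\pm\ge0,\quad w^+_{gq}w^-_{gq}=0.
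$$

Given any positive rates and $\kappa$, set

$$
\sigma_g=\frac{\alpha^gd_g}{\gamma^gb_g},\qquad W^+_{gq}=\frac{\kappa w^+_{gq}}{b_g\sigma_q},\qquad W^-_{gq}=\frac{\kappa w^-_{gq}}{d_g\sigma_q}.
$$

With $\sigma=\operatorname{diag}(\sigma_g)$, substitution gives $F(\sigma x)=\sigma\Phi(x)$. Rescaling both $s$ and $y$ by $\sigma$ therefore replaces $F$ by $\Phi$ in (6). It leaves $\chi$ and the coupling term of (2) unchanged.

## B Proofs

### B.1 Proof of Lemma 1

Since $0<R_g\le1$, every nonnegative solution is bounded. Let $\overline s$ and $\underline s$ be the coordinatewise upper and lower limits of $s(t)$. The map $F$ is nonincreasing, so variation of constants in the two equations of (6) gives

$$
\overline s\le F(\underline s),\qquad \underline s\ge F(\overline s)>0.
$$

Let $\theta=\max_g\overline s^g/\underline s^g$. If $\theta>1$, then for every $g$,

$$
\frac{\overline s^g}{\underline s^g}\le\frac{\kappa+[W^-\overline s]_g}{\kappa+[W^-\underline s]_g}<\theta,
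$$

which is impossible. So $s(t)$ converges, $y(t)$ converges as well, and the limit is an equilibrium. The coordinatewise maximum and minimum of two fixed points satisfy the same pair of inequalities, so the equilibrium is unique.

At this equilibrium,

$$
\sum_q|\partial_qF_g|\,\frac{s^q}{s^g}=\frac{[W^-s]_g}{\kappa+[W^-s]_g}<1 .
$$

For $\operatorname{Re}\lambda\ge0$, the matrix in (7) is therefore strictly diagonally dominant after conjugation by $\operatorname{diag}(s)$. Thus $\chi(\lambda,0)\ne0$, and the equilibrium is a sink. ∎

### B.2 Proof of Theorem 1

We show that $h$ has at most $2^{n-1}$ positive zeros, *counted with multiplicity*.

Write $N_g(z)=\kappa+[W^+\xi(z)]_g$ and $D_g(z)=\kappa+[W^-\xi(z)]_g$. On $[0,\infty)$ we have $\xi_g\ge0$ and $D_g\ge\kappa$. By induction, $\xi_g=O(z)$ as $z\to\infty$. Each rational function $D_g$ therefore grows exactly like $z^{e_g}$ for some $e_g\in\{0,1\}$.

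Define $\Pi_1=1$ and $\Pi_k=\Pi_{k-1}^2D_k$ for $2\le k\le n$. We claim that $\Pi_k$ and all $\Pi_k\xi_q$ with $q\le k$ are polynomials. If this holds for $k-1$, then $\Pi_{k-1}D_k$ and $\Pi_{k-1}N_k$ are polynomials, and

$$
\Pi_k=\Pi_{k-1}(\Pi_{k-1}D_k),\qquad
\Pi_k\xi_q=(\Pi_{k-1}\xi_q)(\Pi_{k-1}D_k)\ \ (q<k),\qquad
\Pi_k\xi_k=\frac{\alpha^k}{\gamma^k}\Pi_{k-1}(\Pi_{k-1}N_k).
$$

This proves the claim. Moreover, $\deg\Pi_k=2\deg\Pi_{k-1}+e_k\le2^{k-1}-1$.

It follows that

$$
P:=\Pi_nD_1h=\Pi_n\cdot\Big(zD_1-\frac{\alpha^1}{\gamma^1}N_1\Big)
$$

is a polynomial with $P(0)<0$. It has the same positive zeros as $h$, with the same multiplicities, and

$$
\deg P\le\deg\Pi_n+1+e_1\le2^{n-1}+1.
$$

If $\deg P\le2^{n-1}$, the bound on the zeros follows.

Otherwise $e_g=1$ for every $g$. Then $\xi_2,\dots,\xi_n$ have finite nonnegative limits at infinity, so

$$
D_g=W^-_{g1}z+B_g+O(1/z),\qquad W^-_{g1}>0,\quad B_g\ge\kappa.
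$$

In particular $W^-_{11}>0$. This forces $W^+_{11}=0$, and hence $N_1=O(1)$.

For a nonzero rational function $f=Cz^d(1+\tau/z+O(z^{-2}))$, write $\tau(f)=\tau$. This quantity is additive over products. For a polynomial, it is minus the sum of the complex roots. We have

$$
\tau(D_g)=\frac{B_g}{W^-_{g1}}>0,\qquad \tau\Big(zD_1-\frac{\alpha^1}{\gamma^1}N_1\Big)=\frac{B_1}{W^-_{11}}>0 .
$$

Therefore $\tau(P)>0$, and the roots of $P$ have negative sum. At least one root is not a positive real number, so at most $2^{n-1}$ are.

Finally, (8) gives $h'>0$ at every sink. Between two zeros with $h'>0$ there is another zero. If there are $\nu$ sinks, then $2\nu-1\le2^{n-1}$, and so $\nu\le2^{n-2}$. ∎

### B.3 Proof of Lemma 2

Write $s^g=(s_i^g)_{i=1}^{n_c}$. The matrix $Q_g=\gamma^g(\gamma^gI+cL)^{-1}$ is nonnegative and has unit row sums. Equilibria of (2) correspond to fixed points of the map $T$ given by

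$$
T(s)^g=Q_g\big(F_g(s_i)\big)_{i=1}^{n_c}.
$$

Let $f=\gamma^{-1}\alpha\mathbf 1$, so that $0<F(s_i)\le f+\Lambda s_i$. Put $M=2(I-\Lambda)^{-1}f$ and

$$
\Omega=\{s:0<s_i^g<M_g\text{ for all }i,g\}.
$$

At a fixed point, the vector $\overline s=(\max_is_i^g)_g$ satisfies $\overline s\le f+\Lambda\overline s$. Hence $\overline s\le M/2$, and all equilibria lie in $\Omega$. Since $f+\Lambda M=M-f$, the map $T$ sends $\overline\Omega$ into $\Omega$. The Brouwer degree of $\mathrm{id}-T$ on $\Omega$ is therefore 1.

Now define

$$
G_i^g(s)=\big(\kappa+[W^-s_i]_g\big)\big[(\gamma^gI+cL)s^g\big]_i-\alpha^g\big(\kappa+[W^+s_i]_g\big).
$$

Then $G=E(s)(s-T(s))$, where $E(s)$ is the product of a positive diagonal matrix and a positive definite matrix. Its eigenvalues are positive, so $(1-\theta)I+\theta E(s)$ is invertible for $0\le\theta\le1$. By homotopy invariance, $G$ also has degree 1 on $\Omega$.

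Let $J$ be the Jacobian of (2) at an equilibrium. Add the $u$-rows of $-J$ to its $s$-rows. The result is block triangular, and shows that $\det(-J)$ is a positive multiple of $\det DG$. Thus $\det DG>0$ at each sink.

Take any $\nu$ sinks. By Sard's theorem, choose a regular value $v$ of $G$ close to 0. Let $\nu_+$ and $\nu_-$ count the solutions of $G=v$ in $\Omega$ with positive and negative Jacobian determinant. The inverse function theorem gives $\nu_+\ge\nu$, and the degree gives $\nu_+-\nu_-=1$.

By Bézout's theorem, $nn_c$ equations of degree at most two in $nn_c$ unknowns have at most $2^{nn_c}$ nonsingular solutions. Hence $\nu_++\nu_-\le2^{nn_c}$, and $\nu\le2^{nn_c-1}$. ∎

### B.4 Proof of Theorem 2

We realize the map (4) as in Section A. Gene 1 is a hub, and $W^+$ is supported on the entries $(1,k)$ with $k\in\mathcal K$. Since $1\notin\mathcal K$, we have $\Lambda^2=0$. For $k\ge3$, the scale $\sigma_k=\alpha^k/(\gamma^ka_k)$ does not depend on $\eta$. Consequently,

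$$
W^+_{1k}=\frac{\kappa\eta}{(1-\eta m)\sigma_k}\longrightarrow0\qquad\text{as }\eta\to0.
$$

It remains to count equilibria and sinks for small $\eta$. We apply the hub reduction to $\Phi$. The identity $z\xi_2=1-\eta\xi_2$ gives

$$
h_\eta(z)=\frac{\eta\,\varphi_\eta(z)}{\eta+\xi_2},\qquad
\varphi_\eta(z):=z+m-\xi_2-\sum_{k\in\mathcal K}\xi_k. \tag{9}
$$

For $z>0$, the functions $\xi_k$ and $\varphi_\eta$ are smooth in $(z,\eta)$ up to and including $\eta=0$.

Set $\eta=0$ for now, and let $S_k=1+\xi_1+\dots+\xi_k$. Then

$$
S_2=1+z+1/z,\qquad S_k=S_{k-1}+a_k/S_{k-1}.
$$

From (5) we have $3=m_2<\dots<m_n<H$, and $m_k=2\sqrt{a_k}$ for $k\ge3$.

**Lemma 3.** *For $2\le k\le n$, there are points $1/H=z_0<z_1<\dots<z_{2^{k-1}}$ such that $S_k(z_j)\ge H$ for even $j$ and $S_k(z_j)=m_k$ for odd $j$. If $k\ge3$, then also $\xi_k(z_j)=H$ whenever $j\equiv2\pmod4$.*

*Proof.* For $k=2$, take the points $1/H,\,1,\,H$.

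Suppose that the points have been chosen for $k-1$. At those with even index, $S_k\ge S_{k-1}\ge H$. At those with odd index, $\xi_k=a_k/m_{k-1}=H$, so again $S_k\ge H$.

Since $m_{k-1}<\sqrt{a_k}<H$, between any two consecutive points there is a point where $S_{k-1}=\sqrt{a_k}$. There $S_k=2\sqrt{a_k}=m_k$. Insert one such point in each gap. The old point of index $j$ receives index $2j$, which gives all the assertions. ∎

**Lemma 4.** *If $\mathcal K=\{3,\dots,n\}$, then $\varphi_0$ has at least $2^{n-1}-1$ simple positive zeros, and $\varphi_0'>0$ at $2^{n-2}$ of them. If $\mathcal K=\{n\}$, then $\varphi_0$ has at least $2^{n-3}+1$ positive zeros at which $\varphi_0'>0$.*

*Proof.* Use the points of Lemma 3 for $k=n$, and consider only indices $j<2^{n-1}$. For odd $j$, both $z_j$ and $\xi_2+\sum_{k\in\mathcal K}\xi_k$ are smaller than $S_n(z_j)=m$. Hence $\varphi_0(z_j)>0$ for odd $j$. The last index under consideration is odd, so $z_j<m$ for all $j<2^{n-1}$.

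Write $S_k=U_k/V_k$, where

$$
U_2=z^2+z+1,\quad V_2=z,\qquad U_k=U_{k-1}^2+a_kV_{k-1}^2,\quad V_k=U_{k-1}V_{k-1}.
$$

These polynomials are positive for $z>0$, with $\deg U_k=2^{k-1}$ and $\deg V_k=2^{k-1}-1$.

First let $\mathcal K=\{3,\dots,n\}$. Then $\varphi_0=2z+m+1-S_n$. For even $j$,

$$
\varphi_0(z_j)<3m+1-H=1-m<0.
$$

So $\varphi_0$ changes sign on $2^{n-1}-1$ disjoint intervals, and on $2^{n-2}$ of them it passes from negative to positive. Each interval contains an odd number of zeros, counted with multiplicity. The polynomial $V_n\varphi_0$ has degree at most $2^{n-1}$, so no interval contains three or more. Each therefore contains one simple zero, and the sign of the derivative there agrees with the direction of the sign change.

Now let $\mathcal K=\{n\}$. At $z_0$ we have $\xi_2=H$, and for $j\equiv2\pmod4$ we have $\xi_n(z_j)=H$. At all these points, $\varphi_0<2m-H<0$. This gives $2^{n-3}+1$ sign changes from negative to positive and $2^{n-3}$ in the other direction, for a total of $2^{n-2}+1$. The polynomial $zU_{n-1}\varphi_0$ has degree at most $2^{n-2}+2$. The same counting argument shows that these zeros are simple. ∎

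By the implicit function theorem, each simple zero $z_*$ of $\varphi_0$ continues to a simple zero $z(\eta)$ of $\varphi_\eta$, and the derivative keeps its sign. For small $\eta>0$, this gives an equilibrium by (9).

**Lemma 5.** *Suppose that $z_*>0$, $\varphi_0(z_*)=0$ and $\varphi_0'(z_*)>0$. For all sufficiently small $\eta>0$, the matrix $J_\mu$ at the continued equilibrium is Hurwitz for every $\mu\ge0$.*

*Proof.* Let $\chi_\eta$ be the function (7) along the continued branch. By (8) and (9), $\chi_\eta(0,0)>0$ for small $\eta>0$.

At $\eta=0$ we have $\Phi_1=1/x_2$, $\Phi_2=1/x_1$ and $x_1x_2=1$. Thus $\partial_2\Phi_1\cdot\partial_1\Phi_2=1$. Neither $\Phi_1$ nor $\Phi_2$ depends on the other genes, and the remaining diagonal block of $D\Phi$ is strictly lower triangular. Therefore

$$
\chi_0=(p_1p_2-1)\prod_{k\ge3}p_k .
$$

The only zero of $\chi_0$ in the region $\operatorname{Re}\lambda\ge0$, $\mu\ge0$ is $(0,0)$. At that point,

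$$
\partial_\lambda\chi_0=\sum_{g=1}^2\Big(\frac1{\beta^g}+\frac1{\gamma^g}\Big)>0,\qquad
\partial_\mu\chi_0=\sum_{g=1}^2\frac1{\gamma^g}>0. \tag{10}
$$

Suppose that the lemma fails. Then there are $\eta_j\downarrow0$, $\mu_j\ge0$ and $\lambda_j$ with $\operatorname{Re}\lambda_j\ge0$ such that $\chi_{\eta_j}(\lambda_j,\mu_j)=0$.

The matrices $D\Phi$ are bounded along the branch, while $\min_g|p_g|\to\infty$ as $|\lambda|+\mu\to\infty$ in this region. Hence $(\lambda_j,\mu_j)$ is bounded. Each of its limit points is a zero of $\chi_0$, so $(\lambda_j,\mu_j)\to(0,0)$.

By (10), $\lambda=0$ is a simple root of $\chi_0(\cdot,0)$. For small $\mu$ and $\eta$, the real polynomial $\chi_\eta(\cdot,\mu)$ therefore has exactly one root near 0, and this root is real. Thus $\lambda_j\ge0$ is real for large $j$.

Both partial derivatives in (10) stay positive for real $(\lambda,\mu,\eta)$ near the origin. It follows that

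$$
0=\chi_{\eta_j}(\lambda_j,\mu_j)\ge\chi_{\eta_j}(0,0)>0,
$$

a contradiction. ∎

We can now finish the proof. Choose $\eta>0$ small enough that all activation weights are at most $\varepsilon$, and that the preceding conclusions hold for the finitely many zeros in Lemma 4.

For part (a), we obtain at least $2^{n-1}-1$ equilibria and at least $2^{n-2}$ sinks. Theorem 1 shows that there are no further sinks. The function $\Phi_1(\xi(z))$ is positive and bounded on $[0,\infty)$, so $h_\eta(0)<0$ and $h_\eta(z)\to\infty$. The number of positive zeros of $h_\eta$, counted with multiplicity, is therefore odd. By Section B.2 it is at most $2^{n-1}$, so it equals $2^{n-1}-1$.

For part (b), we obtain at least $2^{n-3}+1$ sinks. They persist when each zero entry of $W^-$ other than $W^-_{1n}$ is replaced by a sufficiently small positive number. ∎

### B.5 Proof of Theorem 3

Use the weights just constructed for Theorem 2(a). They do not depend on $n_c$, $A$ or $c$.

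For part (a), the coupling term vanishes when all cells agree, so each repeated sink is an equilibrium of (2). In an orthonormal eigenbasis of $L$, its Jacobian is similar to a direct sum of the matrices $J_\mu$, where $\mu\ge0$ ranges over the eigenvalues of $cL$. All these matrices are Hurwitz by Lemma 5.

For part (b), first let $c=0$. Each cell can then occupy any of its $2^{n-2}$ sinks, which gives $2^{(n-2)n_c}$ sinks of (2). By the implicit function theorem and continuity of eigenvalues, they persist as distinct sinks for small $c$.

For identical cells, the hypothesis of [3, Theorem 3.1] is that the matrix

$$
I_{n_c}\otimes\Lambda+c\,A\otimes\gamma^{-1}
$$

has spectral radius less than 1. This radius is zero at $c=0$ and is continuous in $c$, so the hypothesis holds for small $c$. ∎
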